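# When Non-Convex Constraints Save No Queries: Convex-Hull Entropy in Zeroth-Order Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) hard-thresholding works directly with a non-convex constraint set, which is far smaller than its convex relaxation. We ask whether this saves function evaluations. Consider an average of $n$ convex $L$-smooth functions with a global minimizer in an arbitrary compact set $\Theta\subset\mathbb R^d$. Let $R^2=L\operatorname{diam}(\Theta)^2/\varepsilon$, and let $H$ be the metric entropy of the *convex hull* of $\Theta$ at a scale of order $\sqrt{\varepsilon/L}$. We prove that every randomized algorithm needs $\widetilde\Omega(nH)$ exact function values to reach accuracy $\varepsilon$, provided that $H$ exceeds $R^2$ by a polylogarithmic factor. This proviso cannot be dropped. We also give a variance-reduced method, with output in the hull, that uses $\widetilde O(n(1+H))$ values when $n\ge R^2$. Under both conditions, every set is as hard as its convex hull, up to logarithms and a constant factor in $\varepsilon$. We apply the results to sparse vectors and low-rank matrices.

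## 1 Introduction

Sparsity, low rank and many other structural priors are non-convex constraints. Learning under such a prior leads to the problem

$$\min_{\theta\in\Theta}\ F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).\tag{1}$$

When $\Theta$ consists of $k$-sparse vectors, the standard tool is the hard-thresholding operator $\mathcal H_k$, which keeps the $k$ entries of largest magnitude.

In black-box applications, only the values $f_i(\theta)$ are available. De Vazelhes et al. [1] combined hard-thresholding with ZO gradient estimates. They obtained bounds with weak or no dependence on $d$, and attributed this to the use of a non-convex feasible set. Their method needs many random directions per step, because hard-thresholding amplifies the gradient error. Yuan et al. [2] proposed variance reduction as a remedy.

This line of work leaves a basic question open. *How many function values does (1) require, and is that number smaller for $\Theta$ than for its convex hull?* There is a good reason to expect a saving. At relative precision $1/R$, a $k$-sparse unit vector is described by about $k$ bits, whereas a point of the hull needs about $\min\{kR^2,d\}$ bits, up to logarithms.

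In this paper, we show that the larger count governs the cost in high dimension, whatever the shape of $\Theta$. We work with convex $L$-smooth components and, except in Theorem 2, assume that $\Theta$ contains a global minimizer of $F$. With $R$ and $H$ as in the abstract, our work has three parts.

1. **A lower bound for every set.** For every compact $\Theta$ and every $n$, at least $n(H/\mathrm{polylog}(ndR)-R^2)$ values are needed (Theorem 1). No symmetry, convexity or product structure is assumed. The subtracted term is necessary (Proposition 1).
2. **A matching algorithm.** A variance-reduced method that draws one Gaussian vector per step uses $\widetilde O(n(1+H))$ values when $n\ge R^2$ (Theorem 2). For such $n$, convex relaxation increases the query complexity by at most logarithmic factors and an additive $\widetilde O(nR^2)$, at a constant loss in accuracy (Corollary 1). The output lies in the hull, and we do not bound computation.
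3. **Consequences for hard-thresholding.** For sparse vectors or low-rank matrices with $D$ degrees of freedom, the complexity is $\widetilde\Theta(n\min\{DR^2,d\})$. This holds when $DR^2\le nd$, $R$ exceeds a constant, and $D$ and $d/R^2$ exceed a polylogarithmic threshold (Corollary 2). Within this range, if $DR^2\le d$, the sample size and the conditioning multiply, and no variance reduction can make them add.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $P_E$ for the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The *metric entropy* $H(A,t)$ is the logarithm of the least number of balls of radius $t$ that cover $A$. For compact convex $A$, the centers may be taken in $A$. The *Gaussian width* is $\omega(A)=\mathbb E\sup_{a\in A}\langle a,Z\rangle$, where $Z$ is standard Gaussian.

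Fix a known compact set $\Theta$ of diameter $\Delta>0$ and an accuracy $\varepsilon>0$. Put

$$K=\operatorname{conv}\Theta,\qquad \delta=\sqrt{\varepsilon/L},\qquad R=\max\{1,\Delta/\delta\},\qquad \ell=1+\log(ndR).$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Some $\theta^*\in\Theta$ satisfies $\nabla F(\theta^*)=0$.

As usual for finite sums, the individual gradients $\nabla f_i(\theta^*)$ are not bounded.

A *query* $(i,x)$ returns the exact value $f_i(x)$. An algorithm chooses its queries, its stopping time and its output $\hat x$ as Borel functions of a random seed and of the previous answers. Queries and output may lie anywhere in $\mathbb R^d$. The *query complexity* $Q_n(\Theta,\varepsilon)$ is the infimum of the worst-case expected number of queries, over algorithms that guarantee $\mathbb EF(\hat x)-F(\theta^*)\le\varepsilon$ under Assumptions 1 and 2.

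### 2.1 ZO Estimate

For a direction $U$ and a smoothing radius $\mu>0$, we use

$$\hat\nabla f(x;U)=\frac{f(x+\mu U)-f(x)}{\mu}\,U .$$

If $f$ is $L$-smooth, then

$$\|\hat\nabla f(x;U)-\langle\nabla f(x),U\rangle U\|\le \tfrac12L\mu\|U\|^3.\tag{2}$$

### 2.2 Revisit of Known Bounds

Let $\kappa$ denote the condition number. Without structure, $\widetilde O(d(n+\sqrt{n\kappa}))$ values suffice [3, 4]. For sparse problems, [1] states a bound of $O(k\kappa^2\log(1/\varepsilon))$ values, where the iterates have $k=O(\kappa^4k^*)$ nonzero entries and $k^*$ is the target sparsity. The bound in [2] is of order $(n+\kappa)\log(1/\varepsilon)$, and its derivation counts gradient estimates. Both bounds hold up to a system error.

For $n=1$, Gorbunov et al. [5] give accelerated methods adapted to $\ell_1$ geometry. The closest lower bounds are those of Dorn et al. [6]. They prove $\Omega(d\min\{d,R\})$ for a Euclidean ball and transfer it to convex sets whose linear images contain a ball. This is tight for $\ell_p$ balls, $1\le p\le2$, in a window of accuracies, and leaves a gap for general convex sets. The transfer gives nothing for a finite set $\Theta$, whose images contain no ball.

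## 3 General Analysis with Entropy

Our main result bounds the complexity of $\Theta$ from below by the entropy of $K$.

**Theorem 1.** *There are absolute constants $c,C_*>0$ such that, for every $n,d\ge1$, every compact $\Theta\subset\mathbb R^d$ and every $\varepsilon>0$,*

$$Q_n(\Theta,\varepsilon)\ \ge\ n\left(\frac{c\,H(K,C_*\delta)}{\ell^{15}}-R^2\right).\tag{3}$$

*The bound remains true if every $f_i$ is promised to be $(4\varepsilon/\Delta^2)$-strongly convex. If $\Theta$ is convex, $R^2$ may be replaced by $1$.*

**Remark 1.** The right side of (3), divided by $n$, can exceed the entropy of $\Theta$ by a factor of almost $R^2$. The theorem therefore does not follow from counting the bits needed to name $\theta^*$.

**Why the hull appears.** We draw a point $z$ from a packing of the hull, and then draw $\theta^*\in\Theta$ with conditional mean $z$. The objective behaves like a known function minus a linear term proportional to $z$. The true minimizer is planted in a region that a query can reach only if it is well correlated with $\theta^*$.

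The difficulty is that, for a general set, a few bits about $z$ might reveal a great deal about $\theta^*$. We prevent this by choosing the law of $z$ to maximize an entropy functional. Under that law, learning a small fraction of $z$ reveals only a small fraction of $\theta^*$ at every scale. The choice resembles density-restoring arguments in communication complexity [7]. The proof also uses smoothing by infimal convolution [8], symmetrization over components [9], and chaining of mutual information [10].

**Where non-convexity helps.** The term $R^2$ in (3) marks a real threshold.

**Proposition 1.** *If $\Theta$ is finite, then $Q_n(\Theta,\varepsilon)\le 2n+C|\Theta|^4R^{10}$.*

For example, take $\Theta=\{\pm re_1,\dots,\pm re_d\}$ with $r=eC_*\delta\sqrt d$, and let $n=d^{10}$. The hull contains a ball of radius $eC_*\delta$, so $H(K,C_*\delta)\ge d\ge cR^2$. For large $d$, Proposition 1 gives $Q_n(\Theta,\varepsilon)\le3n$, while Theorem 1 gives $Q_n(K,\varepsilon)\ge cnd/\log^{15}d$.

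## 4 Algorithm Framework

### 4.1 Splitting the Space

A ZO method can afford to store a gradient only on a subspace of small dimension. The next lemma finds a subspace, of dimension comparable to the entropy, outside of which a net of $K$ has small width. Its proof combines a version of the geometric lemma of Milman and Szarek [11] with the iteration of Milman and Pisier [12].

**Lemma 1.** *Let $K\subset\mathbb R^d$ be compact and convex, with diameter at most $\Delta$. Let $s>0$, $J\ge\max\{1,H(K,s)\}$ and $\lambda=1+\log(d(1+\Delta/s))$. There are a finite set $N\subset K$ with $K\subset N+s\mathbb B$, and an orthogonal decomposition $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_B$ with $1\le B\le C\lambda$, with the following properties. Writing $P_b=P_{E_b}$ and $d_b=\dim E_b$,*

$$\sum_{b\ge1}d_b\le2J,\qquad \omega(P_0N)\le C\lambda^3s\sqrt J,$$

*and, for each $b\ge1$, we have $d_b\ge1$ and*

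$$\sqrt{d_b}\,\omega(P_bN)\le C\lambda\Big(sJ+\sup_{t\ge s}tH(K,t)\Big).$$

### 4.2 Blockwise Variance Reduction

Our method keeps a separate reference point for each block $E_1,\dots,E_B$ and refreshes small blocks more often. It stores no gradient on $E_0$. The coupling of iterates follows Katyusha and its loopless version [13, 14]. Projection is replaced by Gaussian smoothing of a support function, as in [15].

We allow a gradient of norm up to $G\ge0$ at the target point. Define $s>0$ by $Gs+Ls^2=\varepsilon/4$, and apply Lemma 1 with $J=1+H(K,s)$. Set $\omega_b=\omega(P_bN)+s$ for $b\ge0$, set $p_b=1/(nd_b)$ for $b\ge1$, and let

$$\frac1\alpha=\max\Big\{2Bn\max_{b\ge1}d_b,\ \frac{128n\omega_0^2}{s^2},\ \frac1s\Big(32n\sum_{b\ge1}d_b\omega_b^2\Big)^{1/2}\Big\},\qquad \tau=\frac\alpha B,$$

$$\sigma_0=\frac{16B\alpha n\varepsilon\omega_0}{s^2},\qquad \sigma_b=\frac{16B\alpha^2L\omega_b}{p_b}\ \ (b\ge1),\qquad \mu=\frac{\varepsilon}{160BL\Delta d^{3/2}}.$$

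Finally, define

$$\Psi(y)=\mathbb E\max_{a\in N}\Big\langle a,\ y+\sum_{b=0}^B\sigma_bP_bZ\Big\rangle .$$

This function is smooth and convex, and its gradient lies in $\operatorname{conv}N$.

> **Algorithm 1.** Start with $y=0$ and $\phi_1=\dots=\phi_B\in N$. Whenever $\phi_b$ is set, compute $a_b=\sum_e\hat\nabla F(\phi_b;e)$, summing over an orthonormal basis of $E_b$. Repeat the following $T=\lceil\tau^{-1}\log(4(1+\Delta/s)^2)\rceil$ times.
>
> 1. Set $y'=(1-\tau)y-\alpha\sum_{b\ge1}a_b$ and $z=\nabla\Psi(y')$.
> 2. Set $x=\big(\alpha z+\sum_{b\ge1}(p_b-\tau)\phi_b\big)/\sum_{b\ge1}p_b$.
> 3. Draw independently a uniform index $i$, a vector $U\sim\mathcal N(0,I)$ and $\chi\sim\mathrm{Bernoulli}(1/n)$.
> 4. Set $\xi_b=\hat\nabla f_i(x;P_bU)-\hat\nabla f_i(\phi_b;P_bU)$ for $b\ge1$. Set $\xi_0=n\hat\nabla F(x;P_0U)$ if $\chi=1$, and $\xi_0=0$ otherwise.
> 5. Set $y=y'-\alpha\sum_{b\ge0}\xi_b$.
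> 6. For each $b\ge1$, independently with probability $p_b$, set $\phi_b=x$.
>
> Return $\hat x=\frac1B\sum_{b\ge1}\phi_b$.

**Convergence analysis.**

**Theorem 2.** *Under Assumption 1, Algorithm 1 returns $\hat x\in K$ such that $\mathbb EF(\hat x)\le F(\theta^*)+\varepsilon$ for every $\theta^*\in K$ with $\|\nabla F(\theta^*)\|\le G$. Its expected number of queries is at most*

$$C\lambda^9\Big[n\big(1+H(K,s)\big)+\sqrt n\,\sup_{t\ge s}\frac ts\,H(K,t)\Big].\tag{4}$$

**Remark 2 (Directions and system error).** Each step draws a single Gaussian vector and makes $O(\lambda)$ queries in expectation. No error term involves the gradients $\nabla f_i(\theta^*)$. The method is an oracle construction: we do not claim that the decomposition or $\nabla\Psi$ can be computed efficiently for a general set.

Combining the two theorems answers the question of Section 1 for large sums.

**Corollary 1.** *Let $\Theta$ be any compact set, and suppose that $n\ge R^2$. Then*

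$$Q_n(K,4C_*^2\varepsilon)\le C\ell^{24}\big(Q_n(\Theta,\varepsilon)+nR^2\big).$$

*If moreover $H(K,C_*\delta)\ge C\ell^{15}R^2$, then*

$$c\,\ell^{-15}\,nH(K,C_*\delta)\ \le\ Q_n(\Theta,\varepsilon)\ \le\ Q_n(K,\varepsilon)\ \le\ C\ell^{9}\,nH(K,\delta/2).$$

*For the last display, the condition $n\ge R^2$ may be replaced by $\sup_{t\ge\delta/2}tH(K,t)\le\sqrt n\,\delta H(K,\delta/2)$.*

## 5 Sparse and Low-Rank Constraints

We now specialize to the two standard hard-thresholding constraints.

**Corollary 2.** *Let $\Theta$ be the set of $k$-sparse vectors of norm at most $r$, with $1\le k\le d$ and $D=k$. Alternatively, let $\Theta$ be the set of $p\times p$ matrices of rank at most $k\le p$ and Frobenius norm at most $r$, with $d=p^2$ and $D=kp$. Put $d_{\rm eff}=\min\{DR^2,d\}$. For every $n$,*

$$Q_n(\Theta,\varepsilon)\le C\ell^{10}\Big(n\,d_{\rm eff}+\sqrt{n\,d_{\rm eff}\,DR^2}\Big).$$

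*If $R\ge C$, $D\ge C\ell^{15}$ and $d\ge C\ell^{15}R^2$, then also $Q_n(\Theta,\varepsilon)\ge c\,n\,d_{\rm eff}/\ell^{15}$. The two bounds then agree up to logarithms whenever $DR^2\le nd$.*

Both sets have entropy only $O(D\ell)$ at scale $\delta$.

Restarts give linear convergence with exactly sparse output. Recall that $F$ is *restricted $\rho^-$-strongly convex at sparsity $s'$* if the $\rho^-$-strong convexity inequality holds for all pairs of points that differ in at most $s'$ coordinates.

**Corollary 3.** *Suppose that Assumption 1 holds and that $F$ has a $k^*$-sparse global minimizer $\theta^*$ with $\|\theta^*\|\le r$. Suppose also that $F$ is restricted $\rho^-$-strongly convex at sparsity $68\kappa k^*$, where $\kappa=L/\rho^-$. For every integer $m\ge1$ and every $\zeta\in(0,1/2)$, one can find a $k^*$-sparse point that is within $2^{-m}r$ of $\theta^*$ with probability at least $1-\zeta$. The expected number of queries is*

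$$\widetilde O\Big(\min\big\{nk^*\kappa,\ nd+\sqrt{ndk^*\kappa}\big\}\Big)\cdot m\log(m/\zeta).$$

**Remark 3 (The limit of variance reduction).** Take $\varepsilon=\rho^-r^2$ in Corollary 2, so that $R^2=4\kappa$. The hard instances are then $\rho^-$-strongly convex and $L$-smooth, so they satisfy the assumptions of [2]. Under the conditions of that corollary, if $d\ge k^*\kappa$, they require $\widetilde\Omega(nk^*\kappa)$ values. The order $n+\kappa$ in [2] therefore cannot be read as a count of function values uniformly in $k^*$ and $d$. This applies already for $n=1$, where the gradient terms in the system error of [2] vanish.

## 6 Conclusion

For smooth convex finite sums with a global minimizer in $\Theta$, the query complexity is $n$ times the entropy of the convex hull, up to logarithms and a constant change of scale. This holds for every compact set once $n\ge R^2$ and the entropy exceeds $R^2$ by a polylogarithmic factor. Three matters remain open: the case in which the second term of (4) dominates, matching lower bounds for large $G$, and the correct powers of the logarithms.

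## References

[1] W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. NeurIPS 2022.

[2] X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding: mitigating gradient error and expansivity contradictions. arXiv:2605.18035.

[3] Y. Chen, A. Orvieto, A. Lucchi. An accelerated DFO algorithm for finite-sum convex functions. arXiv:2007.03311.

[4] S. Zhang, Y. Tang. ZO-AIVR: zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096.

[5] E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022.

[6] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

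[7] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[8] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[9] J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA 2012.

[10] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS 2018.

[11] V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. Lecture Notes in Math. 1745, 2000.

[12] V. Milman, G. Pisier. Gaussian processes and mixed volumes. Ann. Probab., 1987.

[13] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC 2017.

[14] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT 2020.

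[15] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.

[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

## Appendix A. Geometric Tools

### A.1 Classical Facts

For a body $V$ in a $j$-dimensional space, let $\operatorname{vrad}V=(\operatorname{vol}V/\operatorname{vol}\mathbb B)^{1/j}$, and let $V^\circ$ be its polar. Gaussian width is additive under Minkowski sums, is unchanged by convex hulls and translations, and satisfies $\omega(TA)\le\|T\|\omega(A)$ for linear $T$. We also use the following facts [16].

- **(F1)** Sudakov's inequality states that $H(A,t)\le C\omega(A)^2/t^2$. A finite set $A\subset t\mathbb B$ has $\omega(A)\le t\sqrt{2\log|A|}$. A set of diameter at most $\Delta$ in dimension $j$ has $H(A,t)\le j\log(1+2\Delta/t)$.
- **(F2)** Urysohn's inequality states that $\operatorname{vrad}V\le C\omega(V)/\sqrt j$. For symmetric convex $V$, polar integration and Jensen's inequality give $\operatorname{vrad}V\ge c\sqrt j/\omega(V^\circ)$.
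- **(F3)** (Figiel, Tomczak-Jaegermann and Pisier.) Every symmetric convex body in dimension $m$ can be written as $AS'$, where $A$ is positive definite and $\omega(S')\,\omega(S'^\circ)\le Cm\log(m+1)$.

### A.2 Proof of Lemma 1

Let $N\subset K$ be a smallest $s$-net, so that $|N|\le e^J$. Let $\pi$ map each point of $K$ to a nearest point of $N$, and define

$$\mathcal D=\Big\{\tfrac{a+a'}2-\pi\big(\tfrac{a+a'}2\big):a,a'\in N\Big\}.$$

Then $\mathcal D\subset s\mathbb B$ and $|\mathcal D|\le e^{2J}$.

By induction on $q$, every average of $2^q$ points of $N$ lies in $N+q\operatorname{conv}\mathcal D$. Indeed, apply the hypothesis to the two halves and round the midpoint of the two resulting net points. By independent sampling, every point of $\operatorname{conv}N$ is within $\Delta2^{-q/2}$ of such an average. Choose $q\le C\lambda$ so that this distance is at most $s/\sqrt d$.

Consider the symmetric convex body

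$$S=\operatorname{conv}N-\operatorname{conv}N+(s/\sqrt d)\mathbb B.$$

It is covered by $e^{2J}$ translates of $V=q(\operatorname{conv}\mathcal D-\operatorname{conv}\mathcal D)+(3s/\sqrt d)\mathbb B$. By (F1), $\omega(V)\le C\lambda s\sqrt J$. For a subspace $E$ of dimension $j\ge J$, (F2) therefore gives

$$\operatorname{vrad}(P_ES)\le C\lambda s\sqrt{J/j}.\tag{5}$$

Now suppose $1\le j\le J$. Let $t$ be the smallest of $s,2s,4s,\dots$ with $H(K,t)\le j$. Then $S$ is covered by $e^{2j}$ balls of radius $3t$, and either $t=s$ or $j<H(K,t/2)$. Hence

$$j\operatorname{vrad}(P_ES)\le3e^2jt\le C\Big(sJ+\sup_{t'\ge s}t'H(K,t')\Big).\tag{6}$$

Next we halve the space repeatedly, starting from $W=\mathbb R^d$. If $m=\dim W\ge2$, write $P_WS=AS'$ as in (F3). Let $j=\lceil m/2\rceil$, let $a$ be the $j$-th largest eigenvalue of $A$, and let $E$ be the span of the top $j$ eigenvectors. Let $E'$ be the orthogonal complement of $E$ in $W$. Then

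$$\omega(P_{E'}S)\le a\,\omega(S'),\qquad \operatorname{vrad}(P_ES)\ge a\operatorname{vrad}(S'\cap E)\ge \frac{c\,a\sqrt j}{\omega(S'^\circ)}.$$

The last step uses (F2) and the fact that the polar of $S'\cap E$ in $E$ is $P_ES'^\circ$. By (F3),

$$\omega(P_{E'}S)\le C\lambda\sqrt j\operatorname{vrad}(P_ES).\tag{7}$$

Set $E'$ aside and continue with $W=E$. After at most $C\lambda$ steps, one line remains. It satisfies (7) with $E'=E$ and $j=1$.

Let $E_0$ be the sum of the pieces set aside at steps with $j\ge J$. The other pieces and the final line form $E_1,\dots,E_B$. Their total dimension is at most $2J$. A translate of $N$ lies in $S$, so (5) and (7) give the bound on $\omega(P_0N)$. Since $\dim E'\le j$, (6) and (7) give the bounds for $b\ge1$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Measure lengths in units of $\sqrt8\,\delta$ and values in units of $4\varepsilon$. Then $L=2$, $\varepsilon=1/4$ and $\Delta\le R$. The required strong convexity constant is $\Delta^{-2}$. Put $C_0=2000$ and $C_*=2\sqrt8\,C_0$, so that the entropy in (3) is $J_0=H(K,2C_0)$.

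Fix a successful algorithm that makes at most $Q$ queries in expectation. We may assume that

$$Q\le nJ_0\qquad\text{and}\qquad J_0\ge \ell^{15}R^2/c,\tag{8}$$

where $c$ is the small constant of the theorem, since otherwise (3) is immediate. For convex $\Theta$, replace $R^2$ by $1$ in (8). In particular, $\Delta>2C_0$. Also, $J_0\le Cd\ell$ by (F1).

**Step 1: a projection with controlled entropy.** Let $J=J_0/(C_1\ell^2)\ge1$, where $C_1$ is a large constant. We construct subspaces $\mathbb R^d=W_0\supset W_1\supset\cdots$.

Given $W_q$, let $s_q$ be the smallest of $C_0,2C_0,4C_0,\dots$ with $H(P_{W_q}K,s_q)\le J$. Apply Lemma 1 in $W_q$ with these values, and let $W_{q+1}$ be its space $E_0$. If $W_q=\{0\}$, let $W_{q+1}=\{0\}$.

The sequence $s_q$ is non-increasing and takes at most $C\ell$ values. Hence $s_{q+1}=s_q=:s$ for some $q\le C\ell$. Put $W=W_{q+1}$ and $P=P_W$. The codimension of $W$ is at most $C\ell J$.

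If $s=C_0$, covering $PK$ and $(I-P)K$ separately would give $J_0\le J+C\ell^2J$. This is false for large $C_1$, so $s\ge2C_0$. Minimality of $s_{q+1}$, Lemma 1 and Sudakov's inequality now give

$$H(PK,s/2)>J,\qquad H(PK,t)\le C\ell^6s^2J/t^2\quad(t\ge2s).\tag{9}$$

**Step 2: a packing and its atoms.** By (9), some $t\ge s/2$ satisfies $H(PK,t)-H(PK,2t)\ge J/(C\ell)$. One ball of a smallest $2t$-cover then contains at least $e^{J/(C\ell)}$ points of $PK$ that are $t$-separated. Put $\rho=4t\ge2s$. We obtain a $(\rho/4)$-separated set $\mathcal Z\subset PK$, inside a ball $z_0+(\rho/2)\mathbb B$, with

$$J/(C\ell)\le M:=\log|\mathcal Z|\le d\log5.\tag{10}$$

For each $z\in\mathcal Z$, Carathéodory's theorem gives a law for $\theta\in\Theta$, supported on at most $d+1$ points, with $\mathbb E[P\theta\mid z]=z$. Fix these laws. By (8) and (10), they use at most $e^{2M}$ points in total.

We now split $P\theta$ into scales. Approximate it by successive smallest nets of $PK$ of radii $\Delta,\Delta/2,\dots$. The first net is a single point, and we stop at the first radius below $4s$. Taking the increments between successive approximations, together with the final residual, gives

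$$P\theta=\text{constant}+\sum_{j=1}^mX_j(\theta),\qquad m\le C\ell,\qquad \|X_j\|\le r_j,\qquad \sum_jr_j\le C\Delta,$$

for some numbers $r_j>0$. Moreover,

$$X_j\text{ takes at most }e^{A/r_j^2}\text{ values},\qquad A=C\ell^7\rho^2M.\tag{11}$$

For the increments, (11) follows from (9) and (10). The residual has norm at most $4s\le2\rho$ and takes at most $e^{2M}$ values.

If $\Theta$ is convex, we instead use one point $\theta$ for each $z$, with $m=1$, $X_1=z-z_0$ and $r_1=\rho$.

**Step 3: the prior.** For a law $\nu$ on $\mathcal Z$, let $\pi_j^\nu$ be the induced law of $X_j$. Write $\operatorname{Ent}$ for Shannon entropy, and put $\beta_j=Mr_j^2/(4mA)$. Choose $\nu$ to maximize the continuous function

$$\Phi(\nu)=\operatorname{Ent}(\nu)+\frac M{\rho^2}\|\mathbb E_\nu z-z_0\|^2-\sum_j\beta_j\operatorname{Ent}(\pi_j^\nu).$$

The quadratic term and the subtracted sum both lie in $[0,M/4]$, the latter by (11). Comparison with the uniform law gives $\operatorname{Ent}(\nu)\ge M/2$.

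Let $\nu'$ be supported within the support of $\nu$. Then $\nu+h(\nu'-\nu)$ is a law for all small $|h|$, so the derivative of $\Phi$ in this direction vanishes. An entropy minus its linearization equals minus a Kullback–Leibler divergence. Expanding $\Phi(\nu')\le\Phi(\nu)$ therefore yields

$$\frac M{\rho^2}\|\mathbb E_{\nu'}z-\mathbb E_\nu z\|^2+\sum_j\beta_j\,\mathrm{KL}(\pi_j^{\nu'}\|\pi_j^\nu)\le \mathrm{KL}(\nu'\|\nu).\tag{12}$$

From now on, $z\sim\nu$. Translate so that $\mathbb E\theta=0$, and subtract from each $X_j$ its mean. Then $\|\theta\|\le\Delta$, $\mathbb Ez=0$, $P\theta=\sum_jX_j$ and $\|X_j\|\le2r_j$. Let $u=z/\rho$, so that $\|u\|\le1$. The prior has three properties.

- **(a)** For every $v$, $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/(4M)}$. This follows from (12) and the variational formula $\log\mathbb E_\nu e^g=\max_{\nu'}\{\mathbb E_{\nu'}g-\mathrm{KL}(\nu'\|\nu)\}$.
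- **(b)** If a random variable $S$ is independent of $\theta$ given $z$, then the mutual information satisfies $I(X_j;S)\le I(z;S)/\beta_j$. To see this, apply (12) to the posterior of $z$ given $S$, and average.
- **(c)** $\mathbb E\langle u,\theta\rangle=\mathbb E\|z\|^2/\rho\ge\rho/128$. Indeed, if $p$ is the largest mass of $\nu$, then $M/2\le\log2+(1-p)M$, so $p\le3/4$. An independent copy $z'$ thus differs from $z$ with probability at least $1/4$. Hence $\mathbb E\|z\|^2=\frac12\mathbb E\|z-z'\|^2\ge\rho^2/128$.

**Step 4: the instances.** Let $g_0,\dots,g_n$ be independent standard Gaussian vectors in $W$, independent of $(z,\theta)$. Put

$$\eta^2=\frac1{2d\Delta^2+2M},\qquad w=u+\eta g_0.$$

By (a), $\mathbb Ee^{\langle v,w\rangle}\le e^{\|v\|^2/(2M)}$.

With $C_2$ a large absolute constant determined in Step 5, fix the numbers

$$T=\lceil\log_2\Delta\rceil(\lfloor4Q\rfloor+1),\qquad I_0=C_2\ell^2(1+Q/n),$$

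$$b_j=\frac{I_0}{\beta_j}+\log(2m\Delta T),\qquad \gamma_j=\frac{\sqrt{b_jM/2}}{r_j}.$$

By (8), $\log(2m\Delta T)\le C\ell$. Define the deterministic compact convex set

$$\mathcal C_0=\Big\{v\in W:\ \|v\|\le2,\ \ \mathbb Ee^{\gamma_j\langle v,X_j\rangle}\le2m\Delta\,e^{2\gamma_j^2r_j^2/M}\ \text{ for all }j\Big\}.$$

It contains $0$. By Fubini's theorem and Markov's inequality, $w$ violates the $j$-th constraint with probability at most $1/(2m\Delta)$. It violates the norm constraint with probability at most $\eta^2d$. Thus

$$\Pr(w\notin\mathcal C_0)\le1/\Delta.\tag{13}$$

Let $\mathcal C=\mathcal C_0+\Delta^{-1}\mathbb B$, and let $\Pi(x)$ be the projection of $x$ onto $\mathcal C$. Put $w'=w-\theta/\Delta^2$, so that $w\in\mathcal C_0$ implies $w'\in\mathcal C$. With the convention $\sup\emptyset=-\infty$, define

$$\mathcal C'=\{v\in\mathcal C:\langle v-w',\theta-w'\rangle\le-2\},\qquad h(y)=\max\Big\{-2,\ \sup_{v\in\mathcal C'}\langle v-w',y\rangle\Big\}.$$

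The Moreau envelope $\bar h(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth. Both $h$ and $\bar h$ attain their minimum value $-2$ at $\theta-w'$. Therefore

$$F(x)=\bar h(x-w')-\tfrac12\|w'\|^2+\frac{\|x-\theta\|^2-\|\theta\|^2}{2\Delta^2}$$

is $2$-smooth, is $\Delta^{-2}$-strongly convex, and is minimized at $\theta\in\Theta$. The components are

$$f_i(x)=F(x)-\langle a_i-w,x\rangle,\qquad a_i=w+n(g_i-\bar g),\qquad \bar g=\frac1n\sum_{i=1}^ng_i.$$

They average to $F$, so every realization is an admissible instance.

Call $x$ *quiet* if $\Pi(x)\in\mathcal C'$. Define the deterministic function

$$\psi(x)=\langle\Pi(x),x\rangle-\tfrac12\|\Pi(x)\|^2+\frac{\|x\|^2}{2\Delta^2}.$$

We claim that, if $w\in\mathcal C_0$ and $x$ is quiet, then

$$f_i(x)=\psi(x)-\langle a_i,x\rangle\qquad\text{and}\qquad F(x)\ge F(\theta)+2.\tag{14}$$

Let $v=\Pi(x)$ and $y=x-v$. The point $v$ maximizes $\langle\cdot,y\rangle$ over $\mathcal C$, and hence over $\mathcal C'$. Since $w'\in\mathcal C$, we have $h(y)=\langle v-w',y\rangle\ge0$. Thus $(x-w')-y=v-w'$ is a subgradient of $h$ at $y$, so $y$ attains the minimum that defines $\bar h(x-w')$. Consequently,

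$$0\le\bar h(x-w')=\langle v-w',x-v\rangle+\tfrac12\|v-w'\|^2=\langle v-w',x\rangle-\tfrac12\|v\|^2+\tfrac12\|w'\|^2.$$

Substituting this into the definition of $F$ proves (14).

**Step 5: the information in a surrogate run.** Run the algorithm $\lceil\log_2\Delta\rceil$ times independently. Stop a run, with output $0$, if it requests more than $4Q$ queries. On any admissible instance, Markov's inequality shows that each run has error at most $1$ with probability at least $1/2$. So all runs fail with probability at most $1/\Delta$. The queries and outputs form a list of at most $T$ points.

Apply this procedure to the *surrogate* components $\psi-\langle a_i,\cdot\rangle$. Let $S$ consist of its seed and all its answers. Given $z$, the variable $S$ is independent of $\theta$. We show that

$$I(z;S)\le I_0.\tag{15}$$

Fix an index $i$ that receives at most $T/n$ queries in expectation. Reveal $a_-=(a_{i'})_{i'\ne i}$, which is empty if $n=1$. For $n\ge2$, the average of these vectors is $w$ plus independent Gaussian noise of covariance $\frac n{n-1}P$. Their deviations from the average are independent of $z$, $w$ and that noise. It follows that $I(z;a_-)\le\frac12\mathbb E\|u\|^2\le\frac12$. It also follows that, given $(z,a_-)$, the vector $w$ is Gaussian with covariance $\eta_1^2P$, where $\eta^2/2\le\eta_1^2\le\eta^2$.

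Given $a_-$, queries to the other components reveal nothing. A query to component $i$ reveals one linear measurement of $w$, because $a_i=nw-\sum_{i'\ne i}a_{i'}$. After Gram–Schmidt orthogonalization, the non-redundant measurements are $Y_t=\langle w,e_t\rangle$, for adaptively chosen orthonormal vectors $e_t\in W$.

Given $z$, $a_-$, the seed and the earlier measurements, $Y_t$ is Gaussian with variance $\eta_1^2$. Conditional mutual information is at most the expected divergence from any fixed reference law. Using the reference $\mathcal N(0,1)$ and the chain rule, we get

$$I(z;S)\le\tfrac12+\mathbb E\sum_t\Big(\log\frac1{\eta_1}+\frac{Y_t^2}2\Big)\le\tfrac12+\frac Tn\log\frac1{\eta_1}+\tfrac12\mathbb E\|w\|^2.$$

By (10), $\log(1/\eta_1)\le C\ell$. This proves (15) for an absolute constant $C_2$.

**Step 6: a successful algorithm must correlate with $\theta$.** Suppose that $w\in\mathcal C_0$ and that every point of the surrogate list is quiet. By (14), the procedure with the same seed produces the same list on the true instance, and all its runs fail. Together with (13), this shows that the event

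$$\mathcal E=\{w\in\mathcal C_0\text{ and some point of the surrogate list is not quiet}\}$$

has probability at least $1-2/\Delta$.

Let $x$ be the first non-quiet point of the list, or its first point if all are quiet. Let $v^*$ be the projection of $\Pi(x)$ onto $\mathcal C_0$. Then $\|v^*-\Pi(x)\|\le1/\Delta$.

On $\mathcal E$, both $\Pi(x)$ and $w'$ have norm at most $3$, so

$$\langle\Pi(x)-w',\theta\rangle>-2+\langle\Pi(x)-w',w'\rangle\ge-20.$$

Hence $\langle v^*-w,\theta\rangle\ge-22$ on $\mathcal E$. Off $\mathcal E$, we use $\langle v^*-w,\theta\rangle\ge-(3+\eta\|g_0\|)\Delta$, which contributes at least $-7$ to the expectation. By (c) and $\rho\ge4C_0$,

$$\mathbb E\langle v^*,\theta\rangle\ge\rho/128-29\ge\rho/256.\tag{16}$$

**Step 7: such a correlation needs many queries.** The vector $v^*$ is determined by $S$ and by one index among $T$. By (b) and (15),

$$I(X_j;v^*)\le I_0/\beta_j+\log T.$$

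Apply the Donsker–Varadhan inequality to the joint law of $(v^*,X_j)$ and the product of its marginals. Since $v^*\in\mathcal C_0$,

$$\gamma_j\,\mathbb E\langle v^*,X_j\rangle\le b_j+2\gamma_j^2r_j^2/M=2b_j.$$

Now $\langle v^*,\theta\rangle=\sum_j\langle v^*,X_j\rangle$, and $r_j^2/\beta_j=4mA/M\le C\ell^8\rho^2$. Summing over $j$ gives

$$\mathbb E\langle v^*,\theta\rangle\le\sum_j2r_j\sqrt{\frac{2b_j}M}\le C\ell^5\rho\sqrt{\frac{I_0}M}+C\sqrt{\frac\ell M}\sum_jr_j.$$

By (10), $M\ge J_0/(C\ell^3)$. When $c$ is small, (8) makes the last term at most $\rho/512$. Here we use $\sum_jr_j\le CR$ in general, and $r_1=\rho$ for convex $\Theta$.

Comparison with (16) gives $I_0\ge M/(C\ell^{10})$. Therefore $1+Q/n\ge J_0/(C\ell^{15})$, which implies (3) and its convex version. ∎

### B.2 Proof of Proposition 1

Normalize $L=\varepsilon=1$, so that $\Delta\le R$. Put $N=|\Theta|$, $\gamma=1/(8NR^3)$ and $q=\lceil4NR^4/\gamma^2\rceil$. Fix $\theta_0\in\Theta$. Draw one standard Gaussian vector $U$ and $q$ independent uniform indices $i_1,\dots,i_q$.

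For each $\theta\in\Theta$, estimate $g(\theta)=\langle U,\nabla F(\theta)\rangle$ by the forward-difference version $\hat g(\theta)$ of

$$\langle U,\nabla F(\theta_0)\rangle+\frac1q\sum_{j=1}^q\langle U,\nabla f_{i_j}(\theta)-\nabla f_{i_j}(\theta_0)\rangle.$$

This takes $2n+2Nq$ queries. For a small enough smoothing radius, independent of the instance, each estimate has mean squared error at most $2R^2/q$. So all errors are below $\gamma$, except with probability $1/(2R^2)$.

If $F(\theta)-F(\theta^*)>1/2$, convexity gives $\|\nabla F(\theta)\|\ge1/(2R)$. Then $\Pr(|g(\theta)|\le2\gamma)\le4\gamma R$. So every such $\theta$ has $|g(\theta)|>2\gamma$, except with probability $1/(2R^2)$.

Return a point of $\Theta$ that minimizes $|\hat g|$. Since $g(\theta^*)=0$, its error is at most $1/2$, except with probability $R^{-2}$. Its error never exceeds $R^2/2$. The expected error is therefore at most $1$. ∎

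## Appendix C. Proofs for Section 4

### C.1 The Effect of One Random Direction

**Lemma 2.** *For $b\ge0$, $y,v\in\mathbb R^d$ and $U\sim\mathcal N(0,P_b)$,*

$$\mathbb E\Psi(y-\langle v,U\rangle U)\le\Psi(y)-\langle P_bv,\nabla\Psi(y)\rangle+\frac{2\omega_b}{\sigma_b}\|v\|^2.$$

*Proof.* Adding $hU$ to the argument of $\Psi$ and averaging changes $\sigma_b$ into $(\sigma_b^2+h^2)^{1/2}$. A support function is subadditive, so

$$\mathbb E\Psi(y+hU)\le\Psi(y)+\big((\sigma_b^2+h^2)^{1/2}-\sigma_b\big)\omega_b\le\Psi(y)+\frac{h^2\omega_b}{2\sigma_b}.\tag{17}$$

Letting $h\to0$ gives $\operatorname{tr}(P_b\nabla^2\Psi)\le\omega_b/\sigma_b$ everywhere. Since $\Psi$ is convex, this also bounds its second derivative along any unit vector of $E_b$.

We may assume that $v=\|v\|e$ for a unit vector $e\in E_b$. Write $U=\gamma e+U_\perp$ with $\gamma=\langle U,e\rangle$. Then $\langle v,U\rangle U=\gamma^2v+\gamma\|v\|U_\perp$.

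Condition on $\gamma$. By Jensen's inequality, adding an independent standard Gaussian multiple of $e$ to $U_\perp$ can only increase the expectation. By (17), the conditional expectation is thus at most

$$\Psi(y-\gamma^2v)+\frac{\gamma^2\|v\|^2\omega_b}{2\sigma_b}\le\Psi(y)-\gamma^2\langle v,\nabla\Psi(y)\rangle+\frac{(\gamma^4+\gamma^2)\|v\|^2\omega_b}{2\sigma_b}.$$

Averaging over $\gamma$ proves the lemma. ∎

### C.2 Proof of Theorem 2

Since $\tau\le p_b/2$ and $\alpha=B\tau$, step 2 forms a convex combination. All the points $z,x,\phi_b$ therefore lie in $K$.

Choose $u\in N$ within distance $s$ of $\theta^*$. The definition of $s$ gives

$$F(u)\le F(\theta^*)+\varepsilon/4,\qquad \|\nabla F(u)\|\le\varepsilon/(4s),\qquad Ls^2\le\varepsilon/4.$$

The function $\Psi_u(y)=\Psi(y)-\langle y,u\rangle$ is convex, nonnegative and $\Delta$-Lipschitz. We track the potential

$$V=\sum_{b\ge1}\big(F(\phi_b)-F(u)\big)+\Psi_u(y).$$

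Fix one iteration, condition on its past, and mark updated quantities by $+$. Let $\mathcal B(v)=F(v)-F(x)-\langle\nabla F(x),v-x\rangle$. Convexity and smoothness give

$$\|\nabla F(v)-\nabla F(x)\|^2\le\mathbb E_i\|\nabla f_i(v)-\nabla f_i(x)\|^2\le2L\,\mathcal B(v).\tag{18}$$

**The reference points.** Step 2 says that $\sum_b(p_b-\tau)(\phi_b-x)=-\alpha(z-x)$. Use the identity $F(x)=F(v)-\langle\nabla F(x),v-x\rangle-\mathcal B(v)$ at $v=u$ with weight $\alpha$, and at $v=\phi_b$ with weight $p_b-\tau$. These weights sum to $\sum_bp_b$, so

$$\mathbb E\sum_b\big(F(\phi_b^+)-F(u)\big)=(1-\tau)\sum_b\big(F(\phi_b)-F(u)\big)+\alpha\langle\nabla F(x),z-u\rangle-\alpha\mathcal B(u)-\sum_b(p_b-\tau)\mathcal B(\phi_b).\tag{19}$$

**The vector $y$.** Convexity at $y'$, followed by convexity on the segment from $0$ to $y$, gives

$$\Psi_u(y')\le(1-\tau)\Psi_u(y)+\tau\Psi(0)-\alpha\sum_{b\ge1}\langle a_b,z-u\rangle.\tag{20}$$

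Replace $a_b$ on the right of (20) by $P_b\nabla F(\phi_b)$. In $\Psi_u(y^+)$, replace each $\xi_b$ by its version with exact directional derivatives. By (2) and $\mathbb E\|U\|^3\le3d^{3/2}$, these replacements cost at most $5\alpha\Delta BL\mu d^{3/2}=\alpha\varepsilon/32$ in expectation.

By convexity,

$$\Psi_u\Big(y'-\alpha\sum_{b\ge0}\xi_b\Big)\le\frac1{B+1}\sum_{b\ge0}\Psi_u\big(y'-\alpha(B+1)\xi_b\big).$$

Apply Lemma 2 to each term, conditionally on $i$ and $\chi$. The linear terms combine with those in (20) into $-\alpha\langle\nabla F(x),z-u\rangle$.

By (18) and $B+1\le2B$, the quadratic term of a block $b\ge1$ is at most

$$\frac{8B\alpha^2L\omega_b}{\sigma_b}\mathcal B(\phi_b)=\frac{p_b}2\mathcal B(\phi_b)\le(p_b-\tau)\mathcal B(\phi_b).$$

The quadratic term of block $0$ is at most

$$\frac{4B\alpha^2n\omega_0}{\sigma_0}\|\nabla F(x)\|^2\le\frac{\alpha s^2}{4\varepsilon}\big(4L\mathcal B(u)+2\|\nabla F(u)\|^2\big)\le\alpha\mathcal B(u)+\frac{\alpha\varepsilon}{32}.$$

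**The recursion.** Adding these bounds to (19), we find

$$\mathbb EV^+\le(1-\tau)V+\tau\Psi(0)+\tau B\varepsilon/16.$$

The choice of $\alpha$ gives

$$\frac{\Psi(0)}B\le\frac1B\sum_{b\ge0}\sigma_b\omega_b=\frac{16\alpha n\varepsilon\omega_0^2}{s^2}+16\alpha^2Ln\sum_{b\ge1}d_b\omega_b^2\le\frac\varepsilon4.$$

Initially, $F(\phi_b)-F(u)\le\varepsilon(1+\Delta/s)^2$. After $T$ steps, we thus have $\mathbb EV/B\le\varepsilon/4+\varepsilon/4+\varepsilon/16$. Since $F(\hat x)-F(u)\le V/B$, the accuracy guarantee follows.

Initialization takes at most $4nJ$ queries, and each iteration takes at most $6B+2$ in expectation. The total is at most $4nJ+C\lambda^3/\alpha$. By Lemma 1,

$$\frac1\alpha\le C\lambda^6\Big(nJ+\sqrt n\sup_{t\ge s}\frac tsH(K,t)\Big).$$

This proves (4). ∎

### C.3 Proof of Corollary 1

Apply Theorem 2 with $G=0$. Accuracy $\varepsilon$ corresponds to $s=\delta/2$, and accuracy $4C_*^2\varepsilon$ corresponds to $s=C_*\delta$. In both cases, $\lambda\le C\ell$.

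The entropy is non-increasing and vanishes for $t\ge\Delta$. So the supremum in (4) is at most $2RH(K,s)$, and (4) is at most $C\ell^9n(1+H(K,s))$ when $n\ge R^2$. The alternative condition gives the same bound for $s=\delta/2$. All the claims now follow from Theorem 1 and $\Theta\subset K$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Corollary 2

For sparse vectors, $\omega(K)\le r\sqrt k\,\mathbb E\|Z\|_\infty$. For matrices, $\omega(K)\le r\sqrt k\,\mathbb E\|Z\|_{\rm op}\le2r\sqrt{kp}$. In both cases, $\omega(K)^2\le C\ell Dr^2$. By (F1), for $t\ge\delta/2$,

$$H(K,t)\le C\ell\min\{DR^2\delta^2/t^2,\ d_{\rm eff}\}.$$

Bounding the minimum by the geometric mean gives $(t/\delta)H(K,t)\le C\ell\sqrt{d_{\rm eff}DR^2}$. Theorem 2 now gives the upper bound.

For any integer $1\le q\le d/D$, the set $\Theta$ contains the radius-$r$ balls of $q$ mutually orthogonal $D$-dimensional subspaces. To obtain them, use disjoint groups of $k$ coordinates or of $k$ rows. Hence $K$ contains a ball of radius $r/\sqrt q$ and dimension $qD$.

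Take $q=\min\{\lfloor c'R^2\rfloor,\lfloor d/D\rfloor\}$, where $c'$ is small enough that $r/\sqrt q\ge eC_*\delta$. Since $R\ge C$, we have $q\ge1$. Comparing volumes gives $H(K,C_*\delta)\ge qD\ge c\,d_{\rm eff}$. Under the stated conditions, the term $R^2$ in (3) is absorbed. ∎

### D.2 Proof of Corollary 3

We describe one phase. Suppose that a $k^*$-sparse point $\theta_0$ is within $r$ of $\theta^*$; initially, $\theta_0=0$. Then $\theta^*$ lies in

$$\Theta=\theta_0+\{v:\|v\|_0\le2k^*,\ \|v\|\le r\}.$$

Run Algorithm 1 on this set with $G=0$ and $\varepsilon=\rho^-r^2/128$, so that $R^2=512\kappa$. Repeat $\lceil\log_2(m/\zeta)\rceil$ times and keep the output $\hat x$ with the smallest value of $F$. By Markov's inequality, $F(\hat x)-F(\theta^*)\le\rho^-r^2/64$ with probability at least $1-\zeta/m$.

For the analysis, let $y$ be the average of $q=\lceil32\kappa\rceil$ independent points of $\Theta$, each with mean $\hat x$. Smoothness gives $\mathbb EF(y)\le F(\hat x)+Lr^2/(2q)$. The vector $y-\theta^*$ has at most $2k^*(q+1)\le68\kappa k^*$ nonzero entries. By Jensen's inequality and restricted strong convexity,

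$$\frac{\rho^-}2\|\hat x-\theta^*\|^2\le\mathbb EF(y)-F(\theta^*)\le\frac{\rho^-r^2}{32}.$$

Thus $\|\hat x-\theta^*\|\le r/4$. Since $\mathcal H_{k^*}(\hat x)$ is a nearest $k^*$-sparse point to $\hat x$, it is within $r/2$ of $\theta^*$. We start the next phase from it, with radius $r/2$.

A union bound over the $m$ phases gives the success probability. The estimate of (4) in Appendix D.1, with $D\le2k^*$ and $R^2=512\kappa$, gives the query count. ∎
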